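# Privacy Amplification via Shuffling: Correlated Messages and the Sharp Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffling turns weak local privacy guarantees into strong central ones. The variation-ratio framework of Wang et al. measures this effect with three parameters $(p,\beta,q)$, but it requires all messages to be generated independently. We remove this requirement. Each of $n$ users sends $m$ messages. A message may depend on its sender's earlier messages and on earlier shuffler outputs, provided that its conditional law obeys variation and ratio bounds. We prove $(\epsilon,\delta)$-differential privacy with
$$\epsilon=e^{(1+o(1))\sqrt{Jm}}\sqrt{\log(1/\delta)/n},$$
where $J=J(p,\beta)$ is an explicit integral of Rényi divergences. The previous general bound grows as $e^{\Theta(m)}$. The constant $J$ is optimal, and it is attained by randomized response, subset selection and local hashing. For these randomizers, worst-case amplification has a sharp threshold at $(\log n)^2/(4J)$ messages per user.

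## 1 Introduction

Differential privacy (DP) [7] lets an analyst learn about a population while limiting what is revealed about any member. Its curator model needs a trusted party. Its local model (LDP) needs none, but loses much accuracy. The shuffle model [4, 5, 9] lies between the two: users randomize their data, and a shuffler hides who sent which message.

The resulting gain is called privacy amplification via shuffling. For one $\epsilon_0$-LDP message per user, a line of work [9, 1, 11] established the level $O(e^{\epsilon_0/2}\sqrt{\log(1/\delta)/n})$. Wang et al. [21] introduced the variation-ratio parameters $(p,\beta,q)$ and gave the finer rate $\tilde O(\sqrt{\beta(p-1)q/(pn)})$. Their framework also covers metric privacy and several multi-message protocols.

That framework assumes independent messages, and its authors single out correlated messages as the case it does not cover [21, Section 4.3]. Correlation arises whenever a device feeds its earlier noisy reports back into its randomizer, as in error-feedback schemes. Composition theorems do not then apply. The noise that hides the victim belongs to the other users, and their later messages can disclose it.

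To our knowledge, the only general remedy has been to treat a user's $m$ messages as one $m\epsilon_0$-LDP message. This costs a factor $e^{m\epsilon_0/2}$ and gives nothing beyond $O(\log n)$ messages.

### 1.1 Our Contributions

First, we prove a variation-ratio theorem for correlated messages, which also allows interaction with the server. It has explicit constants and does not depend on the size of the message space. For $m=1$ it has the hypotheses and the rate of [21]. For general $m$ it replaces $e^{\Theta(m)}$ by $e^{(1+o(1))\sqrt{Jm}}$, where
$$J=\int_0^1\frac{\psi(s)}{s}\,ds,\qquad \psi(s)=-\log\Big(1-\frac{\beta\,(p^s-1)(p^{1-s}-1)}{p-1}\Big).\tag{1}$$

Second, we prove a lower bound with the same constant $J$. It holds for all $(p,\beta)$ and $q\ge p$, and it uses a non-interactive protocol. Together the two bounds locate the number of messages at which amplification can disappear.

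### 1.2 Organization

Section 2 discusses related work, and Section 3 fixes the model. Section 4 states the upper bounds and outlines their proof. Section 5 gives the lower bound, Section 6 derives the threshold, and Section 7 concludes. The appendices contain the full proofs.

## 2 Related Work

**Privacy amplification of independent messages.** The main tools are the privacy blanket [1] and the clone reductions [11, 12]. The closest work to ours is [21], whose parameters we adopt. Su et al. [19] and Takagi and Liew [20] give sharper bounds for specific randomizers. Both point out that the finite-$n$ reduction of [21] inherits a gap described in the errata of [12]. We do not use that reduction.

**Privacy amplification of correlated messages.** Additive secret sharing [16, 2] and correlated noise for counting [14] have dedicated analyses, which rely on the algebra of the protocol. Without restrictions on the messages, two shuffled rounds can compute any finite functionality [3]. A general amplification theorem must therefore constrain the individual messages.

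**Privacy amplification under composition.** If users randomize afresh in each round, without regard to their earlier noise, advanced composition [8] gives $\epsilon=\tilde O(\sqrt{m/n})$. Report fragmentation [10] treats a particular correlation, in which one stored report is re-randomized several times.

**Origins of our techniques.** Writing a likelihood ratio as an average over a hidden index is the idea behind the blanket analysis [1] and soft covering [22]. The geometric mixtures in Appendix F come from hypothesis testing [15]. The lower-bound protocol is in the spirit of feedback coding [18] and beta-encoders [6].

## 3 Preliminaries

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $n\ge2$. Message spaces are finite. Inequalities between distributions are pointwise.

**Definition 3.1 (Hockey-stick divergence).** Let $D_{e^\epsilon}(U\|U')=\sum_y\max\{0,U(y)-e^\epsilon U'(y)\}$. Two distributions are $(\epsilon,\delta)$-indistinguishable if this divergence is at most $\delta$ in both directions.

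**Definition 3.2 (Closeness).** Let $p>1$ and $0<\beta\le\frac{p-1}{p+1}$. Distributions $U,U'$ are $(p,\beta)$-close if $U\le pU'$, $U'\le pU$ and $D_1(U\|U')\le\beta$.

Put $\alpha=\beta/(p-1)$ and $\lambda=\log p$. The extremal $(p,\beta)$-close pair on the letters $(+,-,0)$ is
$$P=(p\alpha,\ \alpha,\ 1-\alpha-p\alpha),\qquad Q=(\alpha,\ p\alpha,\ 1-\alpha-p\alpha).$$
We have $e^{-\psi(s)}=\sum_\xi P(\xi)^{1-s}Q(\xi)^s$. Hence $\psi$ is concave, $\psi(s)=\psi(1-s)$, $\psi(0)=0$ and $\psi'(0)=\beta\lambda$. The constant $J$ is the Rényi divergence of $P$ from $Q$, averaged over the orders in $(0,1)$.

### 3.1 The Shuffle Model with Correlated Messages

A protocol has $m$ rounds. In round $t$, user $i$ sends a message $y_{i,t}$, and the shuffler publishes the multiset $z_t=\{y_{1,t},\dots,y_{n,t}\}$. Given the earlier rounds, the users draw their messages independently, with
$$y_{i,t}\sim\mathcal R_{i,t}(x_i,\ y_{i,<t},\ z_{<t}).$$
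These laws are defined for all histories. We call $y=(y_{i,t})$ the *transcript* and $\mathsf{View}(X)=(z_1,\dots,z_m)$ the *view* on the dataset $X$.

**Definition 3.3 (DP in the shuffle model).** A protocol is $(\epsilon,\delta)$-DP if its views on any two datasets that differ in one entry are $(\epsilon,\delta)$-indistinguishable.

A protocol is *non-interactive* if its randomizers ignore $z_{<t}$. Each user can then submit all $m$ messages at once. A single shuffle of the $nm$ messages is a post-processing of the view, and is equivalent to it when messages carry their index $t$.

## 4 The Variation-ratio Framework for Correlated Messages

Fix $X=(x_1^0,x_2,\dots,x_n)$ and $X'=(x_1^1,x_2,\dots,x_n)$, so that user 1 is the victim. Let $q\ge1$. We assume the following for every round $t$, all private histories $h,h'$, and every public history $z_{<t}$, which we omit from the notation.

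- **I. $(p,\beta)$-variation property.** $\mathcal R_{1,t}(x_1^0,h)$ and $\mathcal R_{1,t}(x_1^1,h)$ are $(p,\beta)$-close.
- **II. $q$-ratio property.** $\mathcal R_{1,t}(x,h)\le q\,\mathcal R_{i,t}(x_i,h')$ for $x\in\{x_1^0,x_1^1\}$ and all $i\ge2$.
- **III. $(p,\beta)$-state property.** If $t\ge2$, then $\mathcal R_{i,t}(x_i,h)$ and $\mathcal R_{j,t}(x_j,h')$ are $(p,\beta)$-close for all $i,j\ge2$.

For $m=1$, Property III is void and the other two are the hypotheses of [21]. All three hold when the messages are outputs of a common LDP randomizer (Section 4.3).

Our proof divides the rounds into blocks. In each block, some of the other users act as *helpers* and exchange messages with the victim and with each other. A schedule records how many helpers are used and how much their laws are distorted.

Formally, a *schedule* has blocks $b=0,\dots,B$ with integer lengths $\tau_b\ge1$, integer sizes $1=N_0\le N_1\le\dots\le N_B=N$, and prices $A_{b,k}\ge1$ for $k\in[N_b]$. We require $A_{b,N_b}=q^{\tau_b}$. For each $0<k<N_b$ we require a distribution $\nu_{b,k}$ on $\{+,-,0\}^{\tau_b}$ with
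$$\nu_{b,k}\le A_{b,k}\,P^{\otimes\tau_b},\qquad \nu_{b,k}\le A_{b,N_b-k}\,Q^{\otimes\tau_b}.\tag{2}$$
The *length* of the schedule is $\sum_b\tau_b$. Its *cost* is $\sum_{k=1}^N\sqrt{M_k}$, where $M_k=\prod_{b:\,N_b\ge k}A_{b,k}$.

### 4.1 Main Results

**Theorem 4.1 (Divergence upper bound).** Assume Properties I–III. Suppose that some schedule of length at least $m$ has cost at most $\Gamma$, and put $r=\frac{\beta p}{(p-1)\Gamma^2}$. For $\theta\in(0,1]$ and $e^\epsilon=1+2m\beta\sinh\theta$,
$$D_{e^\epsilon}\big(\mathsf{View}(X)\,\|\,\mathsf{View}(X')\big)\le10m\beta\Big(2e^{-(n-1)r\theta^2/(70m)}+n\,e^{-(n-1)r/9}\Big).$$

The hypotheses are symmetric in $X$ and $X'$, so the same bound holds in the other direction. Doubling the number of helpers in each block gives a closed form.

**Theorem 4.2 (Analytic privacy amplification bounds).** In the setting of Theorem 4.1, let $\delta\in(0,1)$ and $\Lambda=\log(30m/\delta)$. If $(n-1)r\ge70m\Lambda+9\log n$, the two views are $(\epsilon,\delta)$-indistinguishable with
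$$\epsilon=20\,m^{3/2}\,\Gamma\sqrt{\frac{\beta(p-1)\Lambda}{p(n-1)}}.$$
For $m=1$ one may take $\Gamma=\sqrt q$. For every $m$ one may take $\Gamma=2\sqrt w\,\exp\big(\sqrt{m\log4\cdot\log w}\big)$, where $w=\max\{p,q\}$.

Adding helpers gradually gives the optimal exponent.

**Theorem 4.3 (Asymptotic privacy amplification bounds).** There is a constant $C=C(p,\beta,q)$ with the following property. Under Properties I–III, for all $m$, $n$ and $\delta\in(0,1/2]$, the two views are $(\epsilon,\delta)$-indistinguishable with
$$\epsilon=\exp\Big(\sqrt{Jm}+Cm^{1/3}\log(2m)\Big)\sqrt{\frac{\log(1/\delta)}{n}},$$
provided that this value is at most 1.

**Table 1.** Bounds for $m$ messages per user, each produced by a fixed $\epsilon_0$-LDP randomizer.

| Method | Correlated messages | Amplification bound |
|---|---|---|
| single-message bounds with composition [8] | no | $\tilde O(\sqrt{m/n})$ |
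| clone [11], applied to whole tuples | yes | $O\big(e^{\epsilon_0m/2}\sqrt{\log(1/\delta)/n}\big)$ |
| upper bound (Theorem 4.3) | yes | $e^{\sqrt{Jm}+\tilde O(m^{1/3})}\sqrt{\log(1/\delta)/n}$ |
| lower bound (Theorem 5.1) | yes | $\Omega\big(m^{-1}e^{\sqrt{Jm}}\sqrt{\log(1/\delta)/n}\big)$ |

**Discussion on the single-message case.** For $m=1$, Theorem 4.2 gives the rate of [21]. We claim no numerical improvement over the accountants of [19, 20] in this case.

We do not recover the finite-$n$ formula of [21, Theorem 4.1], because it does not hold as stated. Take randomized response on four options with $p=q=3$ and $\beta=1/3$. Let $X=(1,3)$, $X'=(2,3)$ and $e^\epsilon=7/3$. The multisets $\{1,1\},\{1,3\},\{1,4\}$ have probabilities $(3,10,4)/36$ under $X$ and $(1,4,2)/36$ under $X'$. No other multiset is more likely under $X$, so the divergence is $1/27$. The formula merges the last two multisets and returns $1/54$.

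### 4.2 Proof Sketch

The proof has three steps: (i) decompose close pairs as mixtures; (ii) modify a few helpers so that the two views become identically distributed; (iii) hide those helpers among the other users.

The first lemma is the part of [21, Lemma 4.4] that concerns one pair of distributions; see also [17].

**Lemma 4.4 (Mixture decomposition).** If $U,U'$ are $(p,\beta)$-close, there are distributions $\kappa(\cdot|\xi)$, for $\xi\in\{+,-,0\}$, with $U=\sum_\xi P(\xi)\kappa(\cdot|\xi)$ and $U'=\sum_\xi Q(\xi)\kappa(\cdot|\xi)$.

With one round, it is enough for the victim to trade messages with a single helper. With several rounds, this trade leaves the helper with different histories in the two executions, so the helper must then be hidden too. We number the victim $0$ and the helpers $1,2,\dots$. In block $b$, the message of participant $k$ in the first execution becomes the message of participant $N_b-k$ in the second. The oldest participants are thus paired with the newest.

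Call a law $\mathbb P$ on transcripts an *execution* if, given the earlier rounds, the messages of round $t$ are independent. Write $U_{i,t}$ for their conditional laws. Let $I=(I_1,\dots,I_N)$ be distinct users. An *$I$-modification of $\mathbb P$ with bounds $L_1,\dots,L_N\ge1$* replaces each $U_{I_k,t}$ by a law $T_{k,t}\ll U_{I_k,t}$, which may depend on all earlier rounds, such that on the support of $\mathbb P$
$$\prod_{t'\le t}\frac{T_{k,t'}(y_{I_k,t'})}{U_{I_k,t'}(y_{I_k,t'})}\le L_k\qquad\text{for all }k,t.\tag{3}$$

**Lemma 4.5 (Exchange).** Let $\mathbb P,\mathbb P'$ be executions in which users $2,\dots,n$ follow a protocol with Property III, while user 1 follows two arbitrary sequences of randomizers. Let $g\ge1$. Suppose both sequences have the $q$-ratio property in all rounds except one fixed round, where they have the $gq$-ratio property. Fix a schedule of length at least $m$. Then for any distinct users $I_1,\dots,I_N\ge2$, there are $I$-modifications $\Pi_I$ of $\mathbb P$ and $\Pi'_I$ of $\mathbb P'$, both with bounds $gM_1,\dots,gM_N$, under which the view has the same law.

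**Lemma 4.6 (Hiding).** Let $G_1,\dots,G_N$ be disjoint nonempty pools of users. For each $I\in\prod_kG_k$, let $\Pi_I$ be an $I$-modification of $\mathbb P$ with bounds $L_k$, and let $\Pi$ be the average of the $\Pi_I$. Suppose that $\sum_kL_k/|G_k|\le\sigma^2\le1/4$ and $0<u\le1/2$. Put
$$\zeta=2e^{-u^2/(7m\sigma^2)}+n\,e^{-0.24/\sigma^2}.$$
Then every event $E$ satisfies
$$(1-u)\big(\mathbb P(E)-\zeta\big)\le\Pi(E)\le(1+u)\,\mathbb P(E)+2\zeta.$$

Theorem 4.1 follows by taking $|G_k|$ proportional to $\sqrt{M_k}$. A hybrid argument over the victim's rounds supplies the factor $\beta$.

The exponent comes from the following informal calculation, which Appendix F makes rigorous. If the number of helpers grows at rate $\mu$ per round, a helper accumulates $\log M_k\approx J/\mu$. To keep the cost near $\Gamma$, helper $k$ can afford $\log M_k\approx2\log(\Gamma/k)$. So $\log N$ must grow at rate $J/(2\log(\Gamma/N))$, and it reaches $\log\Gamma$ after $(\log\Gamma)^2/J$ rounds.

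### 4.3 Amplification Parameters of Randomizers

**LDP randomizers.** Call $\mathcal R$ a *$(p,\beta)$-randomizer* if its output laws are pairwise $(p,\beta)$-close. Every $\epsilon_0$-LDP randomizer is one, with $p=e^{\epsilon_0}$ and $\beta=\frac{p-1}{p+1}$.

A protocol is *based on $\mathcal R$* if each message is obtained by applying $\mathcal R$ to some function of the sender's input, private coins and history. After averaging over the private coins, each $\mathcal R_{i,t}$ is a mixture of output laws of $\mathcal R$. Such mixtures remain pairwise close, so Properties I–III hold with $q=p$.

**Extremal randomizers.** A $(p,\beta)$-randomizer is *extremal* if two of its output laws have total variation distance exactly $\beta$ and all their likelihood ratios lie in $\{1/p,1,p\}$. The pair $(P,Q)$ is an example for every $(p,\beta)$. Table 2 lists others. For binary randomized response, (1) gives $J\sim\epsilon_0^2/4$ as $\epsilon_0\to0$ and $J\sim\epsilon_0\log2$ as $\epsilon_0\to\infty$.

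**Table 2.** Extremal $\epsilon_0$-LDP randomizers, with $p=q=e^{\epsilon_0}$.

| Randomizer | Parameter $\beta$ |
|---|---|
| randomized response on $d$ options | $\frac{p-1}{p+d-1}$ |
| $k$-subset on $d$ options | $(p-1)\binom{d-2}{k-1}\big/\big(p\binom{d-1}{k-1}+\binom{d-1}{k}\big)$ |
| pairwise independent local hash with $l$ values | $\frac{l-1}{l}\cdot\frac{p-1}{p+l-1}$ |

**Discussion on generality.** Property III cannot be dropped. Let the victim send signs by binary randomized response. In each round, let every other user send a uniform sign with probability $2/(p+1)$, and otherwise a special symbol. Let a user's first special symbol disclose the sign it sent in round 1, if it sent one. Properties I and II hold with $q=p$ and $\beta=\frac{p-1}{p+1}$. After $O(\log n)$ rounds, with high probability all the other first-round signs are disclosed, and subtraction reveals the victim's first message.

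Our hypotheses exclude protocols in which one message is determined by the others, such as additive secret sharing.

## 5 Amplification Lower Bounds

Users can steer their later messages so as to cancel their earlier noise. Let $\mathcal R$ be extremal, and let $a,a'$ be the two inputs in the definition. Put
$$f(y)=\log\frac{\mathcal R(a')(y)}{\mathcal R(a)(y)}\in\{-\lambda,0,\lambda\},\qquad c_t=\exp\big(\sqrt{J(m-t)}\big)\quad(0\le t\le m).$$

**Algorithm 1 (Noise-cancelling randomizer).** On input $x\in\{0,1\}$, set $S_0=-x\lambda c_0$. For $t=1,\dots,m$:

1. If $S_{t-1}\ge0$, send $y_t\sim\mathcal R(a)$. Otherwise send $y_t\sim\mathcal R(a')$.
2. Set $S_t=S_{t-1}+c_tf(y_t)$.

The user's score $\sum_tc_tf(y_t)$ equals $x\lambda e^{\sqrt{Jm}}+S_m$, and the sum of all scores is a function of the view. We show that $\mathbb E S_m^2=O(m)$, which gives the following result.

**Theorem 5.1 (Privacy amplification lower bounds).** Let $\mathcal R$ be an extremal $(p,\beta)$-randomizer. There is a constant $C=C(p,\beta)$ such that, for every $m$, some non-interactive protocol on bits based on $\mathcal R$ has the following properties.

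1. Its view yields an unbiased estimator of $\sum_ix_i$ with variance at most $Cnm\,e^{-2\sqrt{Jm}}$.
2. Let $0<\delta\le n^{-2}$ and $n\ge Ce^{2\sqrt{Jm}}\log(1/\delta)$. If the protocol is $(\epsilon,\delta)$-DP, then
$$\epsilon\ge\frac{e^{\sqrt{Jm}}}{Cm}\sqrt{\frac{\log(1/\delta)}n}.$$

Thus, for $q\ge p$, Theorem 4.3 has the optimal dependence on $n$ and $\delta$ in this range, and the optimal constant in the exponent.

## 6 Sequential Composition in the Shuffle Model

Users who ignore their earlier noise can report nearly $n$ times before amplification is lost. For users who may remember it, the limit is much smaller.

**Theorem 6.1 (Sharp threshold).** Let $\mathcal R$ be a $(p,\beta)$-randomizer, fix $\gamma\in(0,1)$, and put $m^*=(\log n)^2/(4J)$. For all sufficiently large $n$:

1. If $m\le(1-\gamma)m^*$, every protocol based on $\mathcal R$ is $\big(n^{-\gamma/8},\,e^{-n^{\gamma/8}}\big)$-DP.
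2. If $m\ge(1+\gamma)m^*$ and $\mathcal R$ is extremal, some non-interactive protocol based on $\mathcal R$ reveals the exact sum of the input bits with probability at least $1-n^{-\gamma/3}$.

*Proof.* In the first case $\sqrt{Jm}\le(\frac12-\frac\gamma4)\log n$. Theorem 4.3 with $\log(1/\delta)=n^{\gamma/8}$ gives $\epsilon\le n^{-3\gamma/16+o(1)}$.

In the second case, run the protocol of Theorem 5.1 for $\lceil(1+\gamma)m^*\rceil$ rounds and fill the remaining rounds with dummy messages. The variance is $O(n^{1-\sqrt{1+\gamma}}\log^2n)=o(n^{-\gamma/3})$. Round the estimator to the nearest integer and apply Chebyshev's inequality. ∎

## 7 Conclusion

We extended variation-ratio amplification to correlated messages and showed that their worst-case cost is $e^{(1+o(1))\sqrt{Jm}}$. Amplification therefore survives up to a sharp threshold of $(\log n)^2/(4J)$ messages per user. A factor $e^{\tilde O(m^{1/3})}$ remains between our two bounds, and we leave open whether it can be made polynomial.

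## A Proof of Lemma 4.4

Let $D_+=\max\{U-U',0\}$ and $D_-=\max\{U'-U,0\}$. Both have the same mass $\beta'\le\beta$. Put
$$D_0=\min\{U,U'\}-\frac{D_++D_-}{p-1}.$$
The ratio bounds give $D_0\ge0$, and its mass is $c=1-(p+1)\beta'/(p-1)$. Choose a distribution $\kappa(\cdot|0)$ with $c\,\kappa(\cdot|0)=D_0$, and set
$$\kappa(\cdot|\pm)=D_\pm/\beta+(1-\beta'/\beta)\,\kappa(\cdot|0).$$
These are distributions, and
$$\sum_\xi P(\xi)\kappa(\cdot|\xi)=\frac{pD_++D_-}{p-1}+D_0=D_++\min\{U,U'\}=U.$$
The identity for $U'$ is symmetric. ∎

## B Proof of Lemma 4.5

Assign the rounds to the blocks in order, stopping at round $m$. Put $I_0=1$. For a transcript $y$, define $y'$ by exchanging, in every round of block $b$, the messages of users $I_k$ and $I_{N_b-k}$ for $0\le k\le N_b$. The map $y\mapsto y'$ is an involution, acts round by round, and preserves the view.

Let $U_{i,t}$ be the conditional laws of $\mathbb P$ evaluated along $y$. Let $U'_{i,t}$ be those of $\mathbb P'$ evaluated along $y'$. Both are determined by the first $t-1$ rounds of $y$, and both use the same public history.

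We define $\Pi_I$ as the law of $y$ under the following process, and $\Pi_I'$ as the resulting law of $y'$. In round $t$ of block $b$, all users draw independently given the earlier rounds.

**Users outside $\{I_0,\dots,I_{N_b}\}$.** Such a user $i$ draws from $U_{i,t}$. The sizes are nondecreasing, so this user has never taken part in an exchange. Hence $U_{i,t}=U'_{i,t}$, and the user is unmodified in both $y$ and $y'$ in this round.

**The victim and helper $N_b$.** User 1 draws from $U_{1,t}$, and user $I_{N_b}$ draws from $U'_{1,t}$. In $y'$ the two messages are exchanged, so user 1 is unmodified in both transcripts. By the ratio property, the factor of helper $N_b$ in (3) is at most $q$ in both, or $gq$ in the exceptional round.

**Helpers $0<k<N_b$.** Here $b\ge1$, so $t\ge2$. Number the rounds of the block $j=1,2,\dots$. For the $j$-th round $t$, write
$$W_j=U_{I_k,t},\qquad W_j'=U'_{I_{N_b-k},t},\qquad w_j=y_{I_k,t}=y'_{I_{N_b-k},t}.$$
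By Property III, $W_j$ and $W'_j$ are $(p,\beta)$-close. Let $\kappa_j$ be given by Lemma 4.4, with one fixed choice for each pair of distributions. Define $F_0=1$ and
$$F_j=\sum_\xi\nu_{b,k}(\xi)\prod_{l\le j}\kappa_l(w_l|\xi_l).$$
If $F_{j-1}>0$, user $I_k$ draws $w_j$ with probability $F_j/F_{j-1}$. These probabilities sum to one, because $\kappa_j$ is determined by the earlier rounds. If $F_{j-1}=0$, the user draws from $W_j$.

In either case, the probabilities used in the first $j$ rounds of the block multiply to $F_j$. By (2) and Lemma 4.4,
$$F_j\le A_{b,k}\prod_{l\le j}W_l(w_l),\qquad F_j\le A_{b,N_b-k}\prod_{l\le j}W'_l(w_l).$$
The new law is therefore absolutely continuous with respect to $W_j$ and $W'_j$, which have the same support. Moreover, any initial part of the block contributes at most $A_{b,k}$ to (3) for helper $k$ in $y$. It contributes at most $A_{b,N_b-k}$ for helper $N_b-k$ in $y'$.

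The messages of a round of $y'$ are a fixed permutation of those of $y$, so they too are conditionally independent. Multiplying over the blocks shows that $\Pi_I$ and $\Pi'_I$ are $I$-modifications with bounds $gM_k$. Their views agree by construction. ∎

## C Proof of Lemma 4.6

Work under $\mathbb P$. Reveal the messages one at a time, round by round, and within a round pool by pool. Users in no pool come last.

Let $\rho_{I,k}$ be the running product (3) for $\Pi_I$. It is a martingale with values in $[0,L_k]$, it starts at 1, and it moves only when user $I_k$ speaks. Hence any product of such factors attached to *distinct* users is a martingale of mean one, even if the factors come from different tuples $I$.

Let $\mathbb E_I$ denote the average over uniform $I$. For $i\in G_k$ define the martingales
$$Z=\mathbb E_I\prod_l\rho_{I,l},\qquad Y_i=\mathbb E_I\Big[\mathbf 1\{I_k=i\}\prod_l\rho_{I,l}\Big],\qquad Z_i=\mathbb E_I\Big[\prod_{l\ne k}\rho_{I,l}\ \Big|\ I_k=i\Big].$$
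The final value of $Z$ is $d\Pi/d\mathbb P$. For every $k$,
$$Z=\sum_{i\in G_k}Y_i,\qquad 0\le Y_i\le\frac{L_k}{|G_k|}Z_i\quad(i\in G_k).\tag{4}$$

**Step 1: the $Z_i$ stay bounded.** Let $d\ge1$ be an integer. Expand $Z_i^d$ as an average over independent tuples $I^1,\dots,I^d$. If $I^j_l\in\{I^1_l,\dots,I^{j-1}_l\}$, bound the factor $\rho_{I^j,l}$ by $L_l$. The remaining factors belong to distinct users, so their product has mean one. Given the earlier tuples, such a repetition has probability at most $(j-1)/|G_l|$. Therefore
$$\mathbb E Z_i^d\le\prod_{l\neq k}\prod_{j=1}^d\Big(1+\frac{(j-1)L_l}{|G_l|}\Big)\le e^{d(d-1)\sigma^2/2}.$$
For $d=\lceil\sigma^{-2}\log2\rceil$, the right side is at most $2^{d/2}$. Doob's maximal inequality gives
$$\mathbb P(Z_i\text{ ever exceeds }2)\le2^{-d/2}\le e^{-0.24/\sigma^2}.\tag{5}$$

**Step 2: $Z$ stays near 1.** Stop at the first step after which $|Z-1|>u$ or some $Z_i>2$. Let $\mathcal B$ be the event that this happens.

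Consider a step, taken before stopping, at which $i\in G_k$ speaks. Neither $Z_i$ nor any $Y_j$ with $j\in G_k\setminus\{i\}$ moves. By (4), the increment of $Z$ equals that of $Y_i$, and the old and new values of $Y_i$ lie in $[0,2L_k/|G_k|]$. So the increment is at most $2\sigma^2$ in absolute value. Its conditional variance is at most
$$\mathbb E\big[(Y_i^{\rm new})^2\mid\text{past}\big]\le\frac{2L_k}{|G_k|}\,Y_i^{\rm old}.$$
While pool $k$ speaks, $Y_i$ moves only at the step of user $i$. The values $Y_i^{\rm old}$ therefore sum to at most the value of $Z$ when the pool began to speak, which is at most $3/2$. Summing over pools and rounds, the stopped martingale has total conditional variance at most $3m\sigma^2$.

Freedman's inequality [13] concerns a martingale with increments bounded by $R$ and total conditional variance at most $v$. It states that the martingale ever moves by $u$ or more from its start with probability at most $2\exp(-u^2/(2v+2Ru/3))$. Here $2v+2Ru/3\le7m\sigma^2$. Together with (5) and a union bound, this gives $\mathbb P(\mathcal B)\le\zeta$.

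**Step 3: conclusion.** At the stopping step, $Z\le1+u+2\sigma^2\le2$. Optional stopping gives $\Pi(\mathcal B)\le2\mathbb P(\mathcal B)\le2\zeta$. Outside $\mathcal B$, the density $d\Pi/d\mathbb P$ lies in $[1-u,1+u]$. Both inequalities follow. ∎

## D Proof of Theorem 4.1

Let $\bar\zeta$ be the expression in parentheses in the theorem. Put $g=1/(p\alpha)>1$, so that $r=1/(g\Gamma^2)$.

**Step 1: comparing two executions.** We claim that any $\mathbb P,\mathbb P'$ as in Lemma 4.5 have $(\theta,5\bar\zeta)$-indistinguishable views. If $(n-1)r<8$, then $5\bar\zeta>1$ and there is nothing to prove.

Otherwise $n-1\ge\Gamma$. Choose disjoint pools among users $2,\dots,n$ with
$$|G_k|=\Big\lfloor\frac{(n-1)\sqrt{M_k}}\Gamma\Big\rfloor\ge\frac{(n-1)\sqrt{M_k}}{2\Gamma}.$$
Then $\sum_kgM_k/|G_k|\le\sigma^2$, where $\sigma^2=2/((n-1)r)\le1/4$. Take $u=\tanh(\theta/2)$. We have $0.46\,\theta\le u\le1/2$ and $(1+u)/(1-u)=e^\theta$, and the quantity $\zeta$ of Lemma 4.6 is at most $\bar\zeta$.

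Let $E$ be an event determined by the view. Lemma 4.5 gives $\Pi(E)=\Pi'(E)$ for the two averaged modifications. Applying Lemma 4.6 to each of them,
$$\mathbb P(E)\le\bar\zeta+\frac{(1+u)\,\mathbb P'(E)+2\bar\zeta}{1-u}\le e^\theta\,\mathbb P'(E)+5\bar\zeta.$$
The other direction is symmetric.

**Step 2: extracting the factor $\beta$.** Let $\mathbb P_0,\mathbb P_1$ be the executions on $X,X'$. Let $V_t^0,V_t^1$ be the victim's two laws in round $t$ at a common history. Property I and Lemma 4.4 give
$$V_t^0-V_t^1=\beta\big(\kappa_t(\cdot|+)-\kappa_t(\cdot|-)\big),\qquad\kappa_t(\cdot|+)\le gV_t^0,\qquad\kappa_t(\cdot|-)\le gV_t^1.$$
Let $\mathbb P_{t,\pm}$ be the execution in which the victim uses $V^0$ before round $t$, uses $\kappa_t(\cdot|\pm)$ in round $t$, and uses $V^1$ afterwards. Telescoping the victim's factors in the probability of a transcript gives
$$\mathbb P_0-\mathbb P_1=\beta\sum_{t=1}^m(\mathbb P_{t,+}-\mathbb P_{t,-}).$$
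By Property II, Step 1 applies to each pair $(\mathbb P_{t,\pm},\mathbb P_1)$. Thus $\mathbb P_{t,+}(E)\le e^\theta\mathbb P_1(E)+5\bar\zeta$ and $\mathbb P_{t,-}(E)\ge e^{-\theta}\mathbb P_1(E)-5\bar\zeta$. Summing over $t$,
$$\mathbb P_0(E)\le(1+2m\beta\sinh\theta)\,\mathbb P_1(E)+10m\beta\bar\zeta.\qquad∎$$

## E Proof of Theorem 4.2

Apply Theorem 4.1 with $\theta=\sqrt{70m\Lambda/((n-1)r)}\le1$. The divergence is at most $30m\beta e^{-\Lambda}\le\delta$. Also $\log(1+2m\beta\sinh\theta)\le2\sinh(1)\,m\beta\theta$, and $2\sinh(1)\sqrt{70}<20$. This gives the stated $\epsilon$.

For $m=1$, a single block of length 1 has cost $\sqrt q$.

For general $m$, use $\lceil m/\tau\rceil$ blocks of length $\tau=\lceil\sqrt{m\log4/\log w}\,\rceil$, with $N_b=2^{b+1}-1$. Set $A_{b,k}=1$ for $k<2^b$, and $A_{b,k}=p^\tau$ for $2^b\le k<N_b$. Exactly one of $k$ and $N_b-k$ is below $2^b$, so (2) holds with $\nu_{b,k}$ equal to $P^{\otimes\tau}$ or $Q^{\otimes\tau}$. Each helper has a price above 1 in at most one block, so $M_k\le w^\tau$. The cost is at most
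$$2^{\lceil m/\tau\rceil}w^{\tau/2}\le2\sqrt w\,\exp\big(\sqrt{m\log4\cdot\log w}\big).\qquad∎$$

## F Proof of Theorem 4.3

Implied constants depend only on $p,\beta,q$. Discard the letter $0$ if $P(0)=0$.

**Step 1: prices.** Put $K(s)=\psi(s)-s\psi'(s)$. Then $K(0)=0$ and $K'(s)=-s\psi''(s)\ge0$. Since $\psi(0)=\psi(1)=0$,
$$\int_0^\infty K(e^{-v})\,dv=\int_0^1\frac{K(s)}s\,ds=J.\tag{6}$$
Let $f=\log(Q/P)$ and $P_s=e^{\psi(s)}P^{1-s}Q^s$. Under $P_s$, the function $f$ has mean $-\psi'(s)$. The log-likelihood ratios
$$\log(P_s/P)=sf+\psi(s),\qquad\log(P_s/Q)=-(1-s)f+\psi(s)$$
therefore have means $K(s)$ and $K(1-s)$, where the second uses the symmetry of $\psi$.

Let $\Delta(\tau)=\lambda\sqrt{2\tau\log(4m)}$. By Hoeffding's inequality, the event $|\sum_{l\le\tau}f(\xi_l)+\tau\psi'(s)|\le\Delta(\tau)$ has probability at least $1-\frac1{2m}\ge e^{-1/m}$ under $P_s^{\otimes\tau}$. Let $\nu$ be $P_s^{\otimes\tau}$ conditioned on this event. Then $\nu\le A(\tau,s)P^{\otimes\tau}$ and $\nu\le A(\tau,1-s)Q^{\otimes\tau}$, where
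$$\log A(\tau,s)=\tau K(s)+s\Delta(\tau)+1/m.$$
Hence the prices $A_{b,k}=A(\tau_b,k/N_b)$, for $0<k<N_b$, satisfy (2).

**Step 2: sizes and lengths.** Let $\eta=m^{-1/6}$ and $B=\lceil\sqrt{Jm}/\eta\rceil$. Take $\tau_0=N_0=1$, and for $1\le b\le B$ take
$$N_b=\lceil e^{b\eta}/\eta\rceil,\qquad\tau_b=\lceil2\eta^2(B-b+1)/J\rceil.$$
The length is at least $\eta^2B^2/J\ge m$. For $b\ge1$ the sizes increase strictly and the lengths do not increase. We also have $B=O(m^{2/3})$ and $\tau_1=O(m^{1/3})$. Writing $R=m^{1/3}\log(2m)$, we get $\Delta(\tau_1)/\eta=O(R)$.

**Step 3: cost.** Fix a helper $k$, and let $a$ be the least $b\ge1$ with $N_b\ge k$. Blocks $0$, $a$ and $a+1$ contribute $O(R)$ to $\log M_k$. In a block $b=a+1+j$ with $j\ge1$,
$$\frac k{N_b}\le\frac{N_a}{N_b}\le(1+\eta)e^{-(j+1)\eta}\le e^{-j\eta}.$$
Since $K$ is nondecreasing, (6) gives $\sum_{j\ge1}K(e^{-j\eta})\le J/\eta$. Also $\sum_{j\ge1}e^{-j\eta}\le1/\eta$. Therefore
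$$\log M_k\le\frac{\tau_aJ}\eta+\frac{\Delta(\tau_1)}\eta+\frac Bm+O(R)\le2\sqrt{Jm}-2a\eta+O(R).$$
At most $N_a\le2e^{a\eta}/\eta$ helpers share a given value of $a$. The cost is thus at most $(2B/\eta)\,e^{\sqrt{Jm}+O(R)}$. We may take $\Gamma=e^{\sqrt{Jm}+C_1R}$ for a constant $C_1$.

**Step 4: applying Theorem 4.2.** For $\delta\le1/2$ we have $\Lambda\le6m\log(1/\delta)$. Let $C\ge C_1$ and $x=(n-1)r$. The assumption $\epsilon\le1$ gives
$$x\ge\tfrac12p\alpha\,(2m)^{2(C-C_1)}\log(1/\delta).$$
Moreover $\log n\le\log(2x/r)=\log x+O(m)$. For $C$ large enough, these imply $x\ge70m\Lambda+9\log n$, so Theorem 4.2 applies. Its remaining factors are polynomial in $m$ and are absorbed by $e^{(C-C_1)R}$. ∎

## G Proof of Theorem 5.1

Implied constants depend only on $p$ and $\beta$.

**Step 1: the residual is small.** In Algorithm 1, put $\xi_t=f(y_t)$ if $S_{t-1}\ge0$, and $\xi_t=-f(y_t)$ otherwise. By extremality, whatever the past, $\xi_t$ equals $-\lambda$ with probability $p\alpha$, equals $\lambda$ with probability $\alpha$, and is otherwise 0. So the $\xi_t$ are independent, and $\mathbb Ee^{s\xi_t}=e^{-\psi(s)}$.

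We have
$$|S_t|=\big||S_{t-1}|+c_t\xi_t\big|\le\max\{|S_{t-1}|+c_t\xi_t,\ \lambda c_t\}.$$
Since $|S_0|\le\lambda c_0$, induction gives
$$|S_m|\le\max_{0\le t\le m}\Big(\lambda c_t+\sum_{j>t}c_j\xi_j\Big).$$
Apply $\max\{x,0\}^2\le c_t^2e^{x/c_t}$ to the $t$-th term, and bound the maximum by the sum. This yields
$$\mathbb ES_m^2\le p\sum_{t=0}^mc_t^2\exp\Big(-\sum_{j>t}\psi(c_j/c_t)\Big).\tag{7}$$

Fix $t$ and put $\ell=\log c_t$. The function $\phi(l)=\psi(e^{\sqrt{Jl}-\ell})$ is unimodal on $[0,m-t]$, with values in $[0,\psi(1/2)]$. Its left Riemann sum therefore satisfies
$$\sum_{j>t}\psi(c_j/c_t)=\sum_{l=0}^{m-t-1}\phi(l)\ge\int_0^{m-t}\phi(l)\,dl-\psi(1/2).$$
Substituting $\sqrt{Jl}=\ell-v$,
$$\int_0^{m-t}\phi(l)\,dl=\frac2J\int_0^\ell(\ell-v)\psi(e^{-v})\,dv\ge\frac2J\int_0^\infty(\ell-v)\psi(e^{-v})\,dv\ge2\ell-\frac{2\beta\lambda}J.$$
The last step uses $\int_0^\infty\psi(e^{-v})\,dv=J$ and $\psi(s)\le\beta\lambda s$. As $c_t^2=e^{2\ell}$, every term of (7) is $O(1)$. Hence $\mathbb ES_m^2=O(m)$ for both inputs.

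**Step 2: the estimator.** Let $H=\sum_tc_tf(y_t)=x\lambda c_0+S_m$ be a user's score, and let $\mu_x$ be its mean on input $x$. Then $|H|\le m\lambda c_0$ and $\operatorname{Var}H=O(m)$. For $m$ larger than a constant $m_0$,
$$\mu_1-\mu_0\ge\lambda c_0-O(\sqrt m)\ge\lambda c_0/2.$$
For $m\le m_0$, use a simpler protocol instead: send $\mathcal R(a)$ on input 0 and $\mathcal R(a')$ on input 1 in every round, and let $H=f(y_1)$.

In both cases $\hat X=\sum_i(H_i-\mu_0)/(\mu_1-\mu_0)$ is a function of the view and is unbiased for $\sum_ix_i$. Its summands are independent. For a constant $C_2\ge1$, each has variance at most $v=C_2me^{-2\sqrt{Jm}}$ and lies within $C_2m$ of its mean. This proves the first claim.

**Step 3: the privacy loss.** Put $L=\log(1/\delta)$ and $k=\lceil2(\sqrt{2nvL}+C_2mL)\rceil$. By Bernstein's inequality, $\hat X$ deviates from its mean by $k/2$ or more in a given direction with probability at most $\delta$. For $C$ large enough, the assumption $n\ge Ce^{2\sqrt{Jm}}L$ gives
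$$n\ge16,\qquad k\le n,\qquad k=O\big(m\,e^{-\sqrt{Jm}}\sqrt{nL}\big).$$

The event $\{\hat X\ge k/2\}$ has probability at most $\delta$ on the all-zero dataset. It has probability at least $1/2$ on a dataset with $k$ ones. Applying $(\epsilon,\delta)$-DP $k$ times and using $\delta\le n^{-2}$,
$$\tfrac12\le e^{k\epsilon}(k+1)\delta\le2e^{k\epsilon}\sqrt\delta.$$
Since $L\ge2\log16$, this gives $k\epsilon\ge L/2-\log4\ge L/4$. The bound on $k$ now proves the second claim. ∎
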